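\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\one}{\mathbf{1}}

\title{A Quasi-Proportional Normal Form for Single-Item and Position Auctions with Independent Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quasi-proportional auction divides an item in proportion to weights assigned to the bids. We determine what such auctions can achieve when risk-neutral bidders have independent, atomless private values with known distributions. Take any equilibrium of any single-item or position auction with voluntary participation and nonnegative payments. We show that a winners-pay quasi-proportional auction has a pure-strategy equilibrium that gives almost every type exactly the same expected allocation and payment. For this, the auctioneer may choose each bidder's admissible bids and weights, sort bids into priority tiers, and hold a weight of its own. The resulting allocation rule is unique. For a single item with at least two possible winners, tiers can be dropped exactly when the outcome is attainable with a positive share for every active bidder. We also give two sufficient conditions for uniqueness of equilibrium, one of them among symmetric equilibria.
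\end{abstract}

\section{Introduction}

In a quasi-proportional auction \cite{tullock,mmn}, bidder $i$ submits a bid $b_i$, a weight function $f_i$ converts it to a weight, and the bidder receives the share
\begin{equation} \label{plain}
a_i(\mathbf{b}) = \frac{f_i(b_i)}{z + \sum_j f_j(b_j)}.
\end{equation}
Here $z \geq 0$ is a weight held by the auctioneer, whose share goes unsold. Under winners-pay, the bid is a price per unit, so a bidder with value $v_i$ has utility
\begin{equation} \label{utility}
u_i(\mathbf{b}) = (v_i - b_i)\, a_i(\mathbf{b}).
\end{equation}

Mirrokni et al.\ \cite{mmn} and Wen et al.\ \cite{wen} analyze power weights, and Bax, Li, and Wen \cite{bax} analyze exponential weights, all with $z=0$ and complete information among bidders. Bax et al.\ propose the auctioneer's weight as an analog of a reserve price, and they ask about general weight functions and about design under limited information. We take up these questions in the standard model of independent private values. We show that, once bids may be sorted into priority tiers, quasi-proportional auctions produce \emph{every} equilibrium outcome of every auction with voluntary participation and nonnegative payments (Theorem \ref{universal}). An outcome consists of each type's expected allocation and payment. The result is exact, it needs no assumption on the distributions beyond independence and the absence of atoms, and it holds for all polymatroid constraints, including multi-unit and position auctions. Each outcome has just one such allocation rule (Theorem \ref{unique}).

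Why seek every outcome, when the revenue-optimal one is known \cite{myerson}? An auctioneer who is drawn to quasi-proportional auctions cares about more than revenue. Bax et al.\ name four properties that such an auctioneer may want. Many auctions have these properties without resembling (\ref{plain}), and axiomatic derivations of the ratio form use an additional independence axiom \cite{skaperdas}. So the ratio form might appear to be a costly restriction. For a single item with at least two possible winners, Theorem \ref{sharing} shows that it costs nothing, and that each property matches one feature of (\ref{plain}):
\begin{enumerate}
\item \textbf{Shared Allocation.} An outcome needs no tiers if and only if some allocation rule attains it while giving every active bidder a positive share.
\item \textbf{Full Allocation.} For such an outcome, $z=0$ if and only if the whole item is sold whenever some bidder is active.
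\item \textbf{Symmetry.} If the value distributions and the outcome are symmetric, then one weight function serves all bidders.
\item \textbf{Smooth Response.} This needs no further assumption. Each weight function can be made continuous and strictly increasing on an interval of admissible bids.
\end{enumerate}

The core of the argument concerns interim allocations, also called reduced forms. Border \cite{border} characterizes the feasible ones, and Che et al.\ \cite{che} extend the characterization to submodular constraints. Monotone reduced forms can be implemented in dominant strategies \cite{manelli,gershkov}. With finitely many types, they can be implemented by distributions over hierarchies \cite{cai} or by passing a token according to a table computed by linear programming \cite{alaei}. With continuous types, the extreme points are known for symmetric bidders \cite{kleiner}. Andreyanov et al.\ \cite{andreyanov} recently showed, for a single item and asymmetric bidders, that the extreme points are induced by score rules, so that every reduced form is induced by some mixture of score rules. We replace these mixtures by a single, unique rule with two numbers per type, for all reduced forms, extreme or not. The same argument reproves Border's theorem.

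The closest precedents have finitely many weights. Goel and Hann-Caruthers \cite{goel} divide a budget among successful agents by priorities and weights, and they prove that every maximal effort profile has a unique contract of this form. Their result corresponds to a single item with two types per bidder, one of which receives nothing, and our single-item tiered rule is their rule. Fitting finitely many weights to prescribed winning frequencies goes back to Zermelo \cite{zermelo}; see also \cite{azrieli}. The convex potential we use is standard in discrete choice \cite{norets}, and the link between product weights and entropy is classical \cite{csiszar}. What we add is exact existence and uniqueness for arbitrary type distributions and polymatroids, including the boundary of the feasible set, where a continuum of tiers may be needed, together with the results on equilibrium bidding.

\section{Weights and Priorities}

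In this section, we set incentives aside and show that every feasible interim allocation comes from exactly one tiered rule. Let $N=\{0,1,\ldots,n\}$, where agent $0$ is the auctioneer and $n \geq 2$. Agents have independent types $t_i$ in arbitrary probability spaces, and $t_0$ is constant. All functions are measurable. The feasible allocations form a \emph{base polytope}
$$ B = \Big\{ q \in \mathbb{R}_+^N : \sum_{i \in N} q_i = 1, \ \sum_{i \in S} q_i \leq g(S) \text{ for all } S \subseteq N \Big\}, $$
where $g$ is nondecreasing and submodular, $g(\emptyset)=0$, and $g(N)=1$. For a single item, $g(S)=1$ for all nonempty $S$. For positions with click rates $\alpha_1 \geq \ldots \geq \alpha_n \geq 0$, scaled to sum to one, $g(S)=\alpha_1+\ldots+\alpha_{|S|}$ if $0 \notin S$, and $g(S)=1$ otherwise. An \emph{allocation rule} is a map $t \mapsto q(t) \in B$. Its \emph{interim allocation} is $x_i(t_i)=\E[q_i(t) \mid t_i]$.

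Given an order of the agents, the \emph{greedy allocation} gives agent $i$ the amount $g(P \cup \{i\})-g(P)$, where $P$ is the set of agents ahead of $i$. We use three standard facts \cite{edmonds,fujishige}. A greedy allocation lies in $B$ and maximizes $y \cdot q$ over $B$ whenever the order sorts $y$ from largest to smallest. For $y \geq 0$, this maximum equals $\int_0^\infty g(\{i : y_i > c\})\,dc$. Every nonempty face of $B$ is again a base polytope.

A \emph{label} is a pair $(r,w)$ of a real priority and a positive weight. Labels are compared lexicographically. A \emph{tiered rule} gives each agent a label that depends only on that agent's type. It then orders the agents by repeated quasi-proportional draws: among the remaining agents of highest priority, it picks the next one with probability proportional to weight. The allocation is the expected greedy allocation. For a single item, the agents of highest priority simply split the item in proportion to their weights. Only the order of priorities matters, so we take them to be bounded.

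Let $\xi_i = -\ln e_i - \gamma$, where the $e_i$ are independent unit exponentials and $\gamma$ is Euler's constant. Then $\E\xi_i=0$ and $\E\max_i \xi_i = \ln(n+1)$. The density $h$ of $\xi_i$ is smooth and unimodal, with maximum $1/e$. Since exponentials are memoryless, the repeated draws are equivalent to sorting the \emph{scores} $(r_i, \ln w_i + \xi_i)$ lexicographically from largest to smallest.

Let $a(y)$ be the allocation when all priorities are equal and the weights are $e^{y_i}$. Define
$$ \psi(y) = \E \max_{q \in B}\, (y+\xi)\cdot q. $$

\begin{lemma} \label{potential}
The function $\psi$ is twice continuously differentiable, with $\nabla\psi=a$. Its Hessian has nonpositive off-diagonal entries, zero row sums, and diagonal entries in $[0,1/e]$. Consequently,
\begin{equation} \label{smooth}
\psi(y+d) \leq \psi(y) + a(y)\cdot d + \tfrac12 \|d\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
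Let $Q(s)$ be the greedy allocation for the order that sorts $s \in \mathbb{R}^N$. The Lipschitz function $s \mapsto \max_{q \in B} s\cdot q$ has gradient $Q(s)$ wherever $s$ has distinct coordinates. By dominated convergence,
$$ \nabla\psi(y) = a(y) = \int Q(s) \prod_j h(s_j-y_j)\,ds. $$
Since $h'$ is integrable, $a$ is continuously differentiable. Since $0 \leq Q_i \leq 1$, we have $\partial_i a_i \leq \int \max(-h',0) = 1/e$. For $j \neq i$, raising $s_j$ can only add $j$ to the agents ahead of $i$, so submodularity gives $\partial_j a_i \leq 0$. Adding a constant to all coordinates of $y$ does not change $a$, so the rows sum to zero, and $\partial_i a_i \geq 0$. By Gershgorin's theorem, the eigenvalues of the Hessian are at most $2/e<1$. This gives (\ref{smooth}).
\end{proof}

Now we construct the labels.

\begin{theorem} \label{exist}
For functions $x_i(t_i) \in [0,1]$, $i \in N$, the following are equivalent, up to null sets of types.
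\begin{enumerate}
\item[(a)] $x$ is the interim allocation of an allocation rule.
\item[(b)] $\sum_i \E x_i = 1$, and for all sets of types $T_0,\ldots,T_n$,
$$ \sum_i \E\big[x_i(t_i)\one\{t_i \in T_i\}\big] \leq \E\, g(\{i : t_i \in T_i\}). $$
\item[(c)] $x$ is the interim allocation of a tiered rule in which agent $i$'s label is a nondecreasing function of $x_i(t_i)$.
\end{enumerate}
If $g$ and the distributions of the $x_i(t_i)$ are symmetric among bidders, then in (c) all bidders can have the same function.
\end{theorem}

\begin{proof}
Clearly (c) implies (a). To get (b) from (a), take expectations in the constraints defining $B$. So assume (b), and write $X_i=x_i(t_i)$. We first approximate $x$ using a single tier, and then we take a limit.

\emph{Approximation.} Define log-weights $\lambda^k_i:[0,1]\to\mathbb{R}$ by $\lambda^0_i=0$ and
\begin{align*}
A^k_i(y) &= \E\, a_i\big(y, (\lambda^k_j(X_j))_{j \neq i}\big), \\
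d^k_i(u) &= u - A^k_i(\lambda^k_i(u)), \\
\lambda^{k+1}_i(u) &= \lambda^k_i(u) + d^k_i(u).
\end{align*}
In words, a type whose target is $u$ has its log-weight raised by its current shortfall. We have $|\lambda^k_i| \leq k$. By Lemma \ref{potential}, $y - A^k_i(y)$ is nondecreasing in $y$. So by induction each $\lambda^k_i$ is nondecreasing.

Let $Y^k=(\lambda^k_i(X_i))_{i \in N}$ and $\Phi_k = \E[\psi(Y^k) - X\cdot Y^k]$. Points of $B$ are probability vectors, so $\Phi_0 \leq \E\max_i\xi_i = \ln(n+1)$. To bound $\Phi_k$ from below, let $Y$ be $Y^k$ with $k$ added to each coordinate, so that $Y \geq 0$. This shift does not change $\Phi_k$, because $\sum_i \E X_i=1$. Jensen's inequality gives $\psi(Y) \geq \max_{q \in B} Y \cdot q$. Hence, by (b),
$$ \Phi_k \geq \int_0^\infty \E\Big[ g(\{i : Y_i>c\}) - \sum_i X_i \one\{Y_i>c\} \Big] dc \geq 0. $$
By independence, $\E[a_i(Y^k) - X_i \mid X_i] = -d^k_i(X_i)$. So (\ref{smooth}) gives $\Phi_{k+1} \leq \Phi_k - \frac12\sum_i \E\, d^k_i(X_i)^2$. Sum over $k$:
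\begin{equation} \label{rate}
\sum_{k \geq 0} \sum_{i \in N} \E\, d^k_i(X_i)^2 \leq 2\ln(n+1).
\end{equation}
In particular, $A^k_i(\lambda^k_i(X_i)) \to X_i$ almost surely.

\emph{Limiting labels.} The log-weights may diverge, so we track their differences. For a point $s=(i,u)$ of $N\times[0,1]$, write $\lambda^k(s)=\lambda^k_i(u)$. Let $s_1,s_2,\ldots$ list the points $(i,u)$ for which $u$ is rational or an atom of $X_i$. Apply Helly's selection theorem to the monotone functions $u \mapsto \tanh(\lambda^k_i(u)-\lambda^k(s_m))$, and diagonalize over $i$ and $m$. Along a subsequence, the limits
$$ L_m(s) = \lim_k \big(\lambda^k(s)-\lambda^k(s_m)\big) \in [-\infty,\infty] $$
exist for every $m$ and every $s$. From now on, $k$ runs over this subsequence.

Let $\sigma_m(s)$ be $-1$, $0$, or $1$ according to whether $L_m(s)$ is $-\infty$, finite, or $+\infty$. Define the priority
$$ r(s) = \sum_m 2^{-m}\sigma_m(s). $$
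Call $s$ \emph{anchored} if some $L_m(s)$ is finite. In that case, let $w(s)=e^{L_m(s)}$ for the least such $m$. Otherwise, let $w(s)=1$.

Suppose $\sigma_m(s)>\sigma_m(s')$ for some $m$. Then $\lambda^k(s)-\lambda^k(s') \to +\infty$. So $\sigma_l(s) \geq \sigma_l(s')$ for all $l$, and $r(s)>r(s')$. This has two consequences:
\begin{enumerate}
\item[(i)] If $r(s)>r(s')$, then $\lambda^k(s)-\lambda^k(s') \to +\infty$.
\item[(ii)] If $r(s)=r(s')$, then $\sigma_m(s)=\sigma_m(s')$ for all $m$. If, in addition, $s$ is anchored, then so is $s'$, and $\lambda^k(s)-\lambda^k(s') \to \ln w(s)-\ln w(s')$.
\end{enumerate}
Each $L_m(i,u)$ is nondecreasing in $u$. So $r(i,u)$ is nondecreasing in $u$, and by (ii) so is the label $(r(i,u),w(i,u))$.

\emph{Limiting allocation.} Fix an unanchored point $s$ and an agent $j$. The set $\{u : r(j,u)=r(s)\}$ is an interval, and by (ii) all its points are unanchored. Every $s_m$ is anchored, since $L_m(s_m)=0$. So the interval contains no rational and no atom of $X_j$. It therefore has at most one point, and it contains $X_j$ with probability zero.

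Now fix any $(i,u)$, and consider it together with the points $(j,X_j)$, $j \neq i$. By the previous paragraph and independence, almost surely any two of these points that have equal priority are anchored. By (i) and (ii), for almost every $\xi$, sorting by $\lambda^k+\xi$ eventually gives the same order as sorting by the scores $(r,\ln w+\xi)$. By bounded convergence, $A^k_i(\lambda^k_i(u))$ converges to the expected allocation of the label of $(i,u)$ under the tiered rule. At $u=X_i$, this limit is $X_i$ almost surely, which proves (c).

In the symmetric case, the functions $\lambda^k_i$ are the same for all bidders, and so are the labels.
\end{proof}

Inequality (\ref{rate}) is also a convergence rate. One of the first $K$ single-tier rules has total mean squared error at most $2\ln(n+1)/K$, whatever the type spaces and distributions. Also, raising an agent's label can only move that agent forward in the order. So if each $x_i$ is nondecreasing in a real value, then the tiered rule is monotone at every profile, and hence implementable in dominant strategies \cite{myerson}.

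Next we prove uniqueness. The first step is that all implementations of $x$ must respect the same priorities.

\begin{lemma} \label{face}
Let $a(t)$ be a tiered rule with priorities $R_i(t_i)$, and let $q(t)$ be any allocation rule with the same interim allocation. Almost surely, $q(t)$ lies in the face $B_R$ on which $R\cdot q$ is maximized. For a single item, this means that $q$ allocates only to agents of highest priority.
\end{lemma}

\begin{proof}
Every order drawn by the tiered rule sorts $R$, so $R\cdot a = \max_{q' \in B} R\cdot q' \geq R\cdot q$. Both $R \cdot a$ and $R \cdot q$ have expectation $\sum_i \E[R_i x_i]$.
\end{proof}

\begin{theorem} \label{unique}
Two tiered rules $a(t)$ and $a'(t)$ with the same interim allocation satisfy $a(t)=a'(t)$ almost surely.
\end{theorem}

\begin{proof}
Let the rules have priorities $R,R'$ and log-weights $y,y'$, and let $\delta=y-y'$. By Lemma \ref{face}, for almost every $t$ both allocations lie in the face $F=B_R\cap B_{R'}$. Fix such a $t$. Since $F$ is a face, it contains every greedy allocation that either rule draws with positive probability.

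The first rule's order sorts $KR+y+\xi$ for all large $K$. So its greedy allocation maximizes $(y+\xi)\cdot q$ over $B_R$, and hence over $F$. This maximizer is almost surely unique. Thus $a=\nabla\psi_F(y)$, where $\psi_F$ is $\psi$ for the base polytope $F$. Likewise, $a'=\nabla\psi_F(y')$. Integrate the Hessian of $\psi_F$ from $y'$ to $y$. By Lemma \ref{potential}, there are numbers $c_{ij}=c_{ji} \geq 0$ with
$$ a_i - a'_i = \sum_{j \neq i} c_{ij}(\delta_i-\delta_j). $$
Therefore
$$ \sum_i (a_i-a'_i)\tanh\delta_i = \sum_{i<j} c_{ij}(\delta_i-\delta_j)(\tanh\delta_i-\tanh\delta_j). $$
The left side has expectation zero, because $\tanh\delta_i$ is a bounded function of $t_i$. Each term on the right is nonnegative. So almost surely every $c_{ij}(\delta_i-\delta_j)$ is zero, and $a=a'$.
\end{proof}

For a single item, this unique rule is the one that shares the most. Measure sharing by the entropy $\Ent(q)=-\sum_{i \in N} q_i\ln q_i$.

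\begin{theorem} \label{entropy}
For a single item, let $a(t)$ be a tiered rule, and let $q(t)$ have the same interim allocation. Then $\E\,\Ent(q) \leq \E\,\Ent(a)$, with equality only if $q=a$ almost surely.
\end{theorem}

\begin{proof}
By Lemma \ref{face}, both rules allocate within the set $M$ of agents of highest priority. Sums in this proof are over $M$. Let $y$ be the log-weights, which need not be integrable, and let $y^*=\max_{i \in M} y_i$. Write $[\cdot]_K$ for truncation to $[-K,K]$. The interim allocations agree and both allocations sum to one, so
$$ \E\sum q_i\big([y^*]_K-[y_i]_K\big) = \E\sum a_i\big([y^*]_K-[y_i]_K\big). $$
The differences in parentheses are nonnegative and increase to $y^*-y_i$, so monotone convergence removes the truncation. Now
$$ -\ln a_i = (y^*-y_i) + \ln\sum e^{y_j-y^*}, $$
and the last term is bounded and does not depend on $i$. Hence $-\E\sum q_i\ln a_i = \E\,\Ent(a)$, and
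$$ \E\,\Ent(a) - \E\,\Ent(q) = \E\sum q_i \ln(q_i/a_i). $$
The sum on the right is a relative entropy. It is positive unless $q=a$.
\end{proof}

\section{Pure-Strategy Bayes-Nash Equilibria}

In this section, we convert the labels into weight functions of bids, and then we study uniqueness of equilibrium. Unless stated otherwise, types are independent values $v_i \geq 0$ with atomless distributions. Bidders know the distributions and their own values. In an equilibrium, almost every type plays a best response.

An \emph{outcome} is an interim allocation $x$ together with finite expected payments $p_i(v) \geq 0$, such that
\begin{equation} \label{ic}
U_i(v) := v\,x_i(v)-p_i(v) \geq \max\big(0,\ v\,x_i(v')-p_i(v')\big)
\end{equation}
for all $v,v'$ in a set $V_i$ of probability one. We identify outcomes that agree almost surely. Every pure or mixed equilibrium of every mechanism with voluntary participation and nonnegative payments yields an outcome, since a type can stay out or imitate another type.

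A \emph{tiered auction} specifies a label for the auctioneer and, for each bidder, a set of admissible bids and a nondecreasing map from those bids to labels. It allocates by the repeated draws of the previous section. Under winners-pay, utilities are given by (\ref{utility}), and a bidder may stay out and get utility zero.

\begin{theorem} \label{universal}
For every base polytope $B$, every outcome is the outcome of a pure-strategy equilibrium of a winners-pay tiered auction. If $g$, the value distributions, and the outcome are symmetric among bidders, then the auction and the equilibrium can be symmetric.
\end{theorem}

\begin{proof}
Take the tiered rule for $x$ from Theorem \ref{exist}. Consider one bidder, and omit the subscript. Remove a null set from $V$ so that every $v \in V$ is positive and its label has expected allocation exactly $x(v)$. If $x(v)>0$, then (\ref{ic}) gives $U(v')>0$ for all $v'>v$ in $V$. So at most one value has $x>0$ and $U=0$. Remove it too, which is possible because there are no atoms.

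Define the bid $\beta(v)=p(v)/x(v)$ if $x(v)>0$, and $\beta(v)=0$ otherwise. In both cases $p(v)=\beta(v)x(v)$ and $\beta(v)<v$. So (\ref{ic}) says that
\begin{equation} \label{icbid}
(v-\beta(v))\,x(v) \geq (v-\beta(v'))\,x(v').
\end{equation}
It follows that $\beta(v') \leq \beta(v)$ implies $x(v') \leq x(v)$. Thus $x(v)$ is a nondecreasing function of $\beta(v)$, and so is the label of $v$.

Make $\beta(V)$ the set of admissible bids, and give the bid $\beta(v)$ the label of $v$. If the other bidders follow these strategies, then the bid $\beta(v')$ has expected allocation $x(v')$ and expected payment $p(v')$. By (\ref{ic}), $\beta(v)$ is a best response for each $v \in V$. Every step preserves symmetry.
\end{proof}

Since Theorem \ref{exist} allows arbitrary type spaces, it also gives a normal form for several items, with a price list in place of unit bids.

\begin{corollary}
Suppose bidders have additive values for finitely many items, and their value vectors are independent. Every Bayesian incentive compatible mechanism has the same interim allocations and payments as a pure-strategy equilibrium of a mechanism of the following form. Each bidder buys, from a bidder-specific price list, a vector with one label per item. Each item is then divided separately, in proportion to weight, among the agents of highest priority for that item, with the auctioneer holding a fixed label.
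\end{corollary}

\begin{proof}
Apply Theorem \ref{exist} to each item. Outside a null set of types, list each type's vector of labels at that type's interim payment. Buying another type's vector then has the same expected result as reporting that type in the original mechanism.
\end{proof}

For the rest of the paper, there is a single item. We now determine when tiers are unnecessary. A \emph{plain auction} is a winners-pay auction with allocation (\ref{plain}), where each $f_i$ is positive, continuous, and strictly increasing on an interval $I_i$ of admissible bids. The interval may be degenerate or empty. A bidder who stays out has weight zero, and the item is unsold if all stay out.

Call bidder $i$ \emph{active} if $x_i(v_i)>0$. Call an allocation rule \emph{sharing} if, almost surely, it gives every active bidder a positive share.

\begin{theorem} \label{sharing}
Let $(x,p)$ be a single-item outcome in which at least two bidders are active with positive probability. It is the outcome of a pure-strategy equilibrium of a plain auction if and only if $x$ is the interim allocation of a sharing rule $q$. In that case, $z=0$ if and only if $q$ almost surely sells the whole item whenever some bidder is active. If the value distributions and the outcome are symmetric, then all bidders can have the same interval and weight function.
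\end{theorem}

\begin{proof}
In a plain auction, a bidder who bids always gets a positive share, and one who stays out is inactive. This proves necessity.

Conversely, let $q$ be sharing. Take the tiered rule for $x$, with priorities $R_i$ and weights $W_i$. By Lemma \ref{face}, every active bidder almost surely has the highest priority. So, conditional on $i$ and $j$ both being active, $R_i$ and $R_j$ are independent and equal, and hence constant. Thus active bidders almost surely have one common priority $\rho$, and $R_0 \leq \rho$. An inactive bidder almost surely receives nothing, and so does not have the highest priority. Set $z=W_0$ if $R_0=\rho$, and $z=0$ otherwise. For almost every active value $v$ of bidder $i$, we get
\begin{equation} \label{share}
x_i(v)=A_i(W_i(v)), \qquad A_i(w) := \E\,\frac{w}{w+S_i},
\end{equation}
where $S_i$ is $z$ plus the weights of the other active bidders. Since $S_i>0$ with positive probability, $A_i$ is continuous and strictly increasing on $(0,\infty)$.

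It remains to assign weights to a whole interval of bids without creating a profitable deviation. Omit the subscript $i$. Take $V$ and $\beta$ from the proof of Theorem \ref{universal}, and shrink $V$ so that (\ref{share}) holds on its set $V^+$ of active values. Let $I$ be the convex hull of $\beta(V^+)$. Recall that $U>0$ on $V^+$, and define
$$ H(b) = \sup_{v \in V^+} \frac{v-b}{U(v)}. $$
By (\ref{icbid}), $H(\beta(v))=1/x(v)$ for $v \in V^+$. The function $H$ is nonincreasing, so for $b \in I$, the number $1/H(b)$ lies between two values of $x$ on $V^+$. In particular, it lies in the range of $A$. As a supremum of affine functions, $H$ is convex and lower semicontinuous. It is finite on $I$, so it is continuous there.

Also, $H$ is strictly decreasing on $I$. Given $b<b'$ in $I$, choose $v \in V^+$ with $\beta(v) \geq b'$. Then $H(b) \geq (v-b)/U(v) > H(\beta(v))$, and convexity gives $H(b')<H(b)$. So the weight function
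$$ f(b) = A^{-1}\big(1/H(b)\big) $$
is positive, continuous, and strictly increasing on $I$, and $f(\beta(v))=W(v)$.

Let active values bid $\beta(v)$ and inactive values stay out. Then a bid $b \in I$ earns $(v-b)/H(b)$. For $v \in V^+$, this is at most $U(v)$ by the definition of $H$, with equality at $\beta(v)$. An inactive value $v \in V$ has $U(v)=0$, so (\ref{icbid}) gives $v \leq b$ for all $b \in I$. Thus the strategies are an equilibrium, with outcome $(x,p)$. The construction preserves symmetry.

Finally, the auctioneer's expected share in a plain auction equals the probability that no bidder is active if $z=0$, and exceeds it if $z>0$. Under $q$, the expected share is the same, and the auctioneer almost surely keeps the item when no bidder is active. This proves the claim about $z$.
\end{proof}

These theorems produce an equilibrium with the desired outcome. A winners-pay auction can have other equilibria as well, as Section \ref{examples} shows. We give two ways to exclude them.

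The first is to change the payment rule. In an \emph{all-pay} tiered auction, utility is $v_ia_i-b_i$, and the bid zero is always admissible, in place of staying out. Uniqueness is known for all-pay contests under concavity assumptions \cite{ewerhart} and for rank-based auctions \cite{chawla}. The next result concerns only symmetric equilibria, but it allows arbitrary weights.

\begin{theorem} \label{allpay}
Let there be a single item, and let values be i.i.d.\ and atomless. A symmetric all-pay tiered auction has at most one symmetric equilibrium, pure or mixed, up to null sets. Every symmetric outcome is the outcome of the unique symmetric equilibrium of such an auction.
\end{theorem}

\begin{proof}
Take two symmetric equilibria, with bid distributions $G$ and $G'$. Let $A(b)$ and $A'(b)$ be the expected allocations of a bid $b$ against them. Put $D=A-A'$ and $\nu=G-G'$. Draw a value $v$, and then independently draw its bids $b$ and $b'$ in the two equilibria. Almost surely, $v>0$ and
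\begin{equation} \label{revealed}
vA(b)-b \geq vA(b')-b', \qquad vA'(b')-b' \geq vA'(b)-b.
\end{equation}
Adding gives $D(b) \geq D(b')$. So $\int D\,d\nu \geq 0$, with equality only if both inequalities in (\ref{revealed}) are almost surely tight.

We show that $\int D\,d\nu \leq 0$. A bid's allocation is the probability that its score is the highest. Let $M_k$ be the highest score among the auctioneer, $k$ bidders who play $G$, and $n-2-k$ bidders who play $G'$. Let $P_k(b,c)$ be the probability that a bid $b$ outscores both $M_k$ and another bid $c$. Switching rivals from $G'$ to $G$ one at a time gives
$$ D(b)=\sum_{k=0}^{n-2}\int P_k(b,c)\,d\nu(c). $$
Let $\ell(b,m)$ be the probability that a bid $b$ scores below $m$. Scores are independent and ties have probability zero, so
$$ P_k(b,c)+P_k(c,b) = 1-\E\big[\ell(b,M_k)\,\ell(c,M_k)\big]. $$
Since $\nu$ has total mass zero,
$$ \int D\,d\nu = -\frac12\sum_{k=0}^{n-2}\E\Big(\int \ell(b,M_k)\,d\nu(b)\Big)^2 \leq 0. $$

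Hence $b$ and $b'$ are almost surely both best responses to $G$. Against $G$, every best response of a higher value gets at least as much allocation as every best response of a lower value. So for all but countably many $v$, all best responses have the same allocation. They have the same utility, so they are the same bid. Thus $b=b'$ almost surely.

For the last claim, take $V$ and the labels from the proof of Theorem \ref{universal}. By (\ref{ic}), $p(v') \leq p(v)$ implies $x(v') \leq x(v)$. So we can make $p(V)$ admissible and give the bid $p(v)$ the label of $v$. If $0 \notin p(V)$, add it with a priority below all others. Bidding $p(v)$ is then an equilibrium, by (\ref{ic}).
\end{proof}

The second way keeps winners-pay but applies only to concave weights. It extends the uniqueness result of \cite{mmn} for concave powers to incomplete information. The method is Rosen's \cite{rosen}, except that we divide each bidder's marginal utility by the variable margin $v_i-b_i$.

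\begin{theorem} \label{concave}
Suppose each $f_i$ in a plain auction is twice continuously differentiable, with $f_i'>0$ and $f_i'' \leq 0$. For any joint distribution of private values with atomless marginals, there is at most one equilibrium, pure or mixed, up to null sets.
\end{theorem}

\begin{proof}
In any equilibrium, values below $\inf I_i$ stay out, and values above it bid strictly less than their value. So all equilibria almost surely have the same participants. Fix the values, and let indices range over the participants.

Treat the weight $w_i$ as the strategy, with bid $b_i(w_i)=f_i^{-1}(w_i)$, restricted to the interval on which $b_i<v_i$. Then $u_i$ is concave in $w_i$. It is the product of two nonnegative concave functions, one decreasing and one nondecreasing. Let $T=z+\sum_j w_j$ and $\eta_i=b_i'/(v_i-b_i)>0$. Convexity of $b_i$ gives $\eta_i' \geq \eta_i^2$. Define
$$ \Gamma_i(w) = -\frac{\partial u_i/\partial w_i}{v_i-b_i} = \frac{\eta_i w_i}{T}-\frac1T+\frac{w_i}{T^2}. $$
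For a direction $d \neq 0$, put $\delta_i=d_i/w_i$, $m=\sum_j d_j/T$, and $\mu_i=\eta_iw_i$. Differentiate, and use $\eta_i' \geq \eta_i^2$ and $\sum_i a_i \leq 1$:
\begin{align*}
\sum_{i,j} d_i d_j\,\partial_j\Gamma_i
&\geq m^2+\sum_i a_i\Big[(a_i+\mu_i+\mu_i^2)\delta_i^2-(2a_i+\mu_i)m\delta_i\Big] \\
&\geq \sum_i a_i\Big[\big(m-(a_i+\tfrac{\mu_i}{2})\delta_i\big)^2+\big((1-a_i)(a_i+\mu_i)+\tfrac34\mu_i^2\big)\delta_i^2\Big] > 0.
\end{align*}
So $(\Gamma(w)-\Gamma(\tilde w))\cdot(w-\tilde w)>0$ whenever $w \neq \tilde w$.

Now let $w$ and $\tilde w$ be the random weights in two equilibria, drawn independently given the values. Let $Z_i=\Gamma_i(w)(w_i-\tilde w_i)$ for participants, and $Z_i=0$ otherwise. Then $(v_i-b_i(w_i))Z_i$ is the derivative of $u_i$ at $w$ in the direction $\tilde w_i-w_i$. By concavity, the difference quotients increase to this derivative as the step shrinks, and they are at least $-(v_i-b_i(w_i))$. Given $(v_i,w_i,\tilde w_i)$, their expectations are nonpositive, since $w_i$ is a best response. So $Z_i \geq -1$, and $\E Z_i \leq 0$ by monotone convergence. The same holds for $\tilde Z_i=\Gamma_i(\tilde w)(\tilde w_i-w_i)$. But $\sum_i(Z_i+\tilde Z_i)$ is zero when $w=\tilde w$ and positive otherwise. So $w=\tilde w$ almost surely.
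\end{proof}

\section{Examples} \label{examples}

This section works through three cases. The first derives an optimal weight function, and the other two show limits of the theorems.

Suppose the auctioneer maximizes expected revenue plus $\tau\,\E\,\Ent(q)$, where $\tau>0$ is the value placed on sharing. Let each value distribution $F_i$ have a positive continuous density on a compact interval with left end $l_i$, and let the virtual value $\varphi_i(v)=v-(1-F_i(v))/F_i'(v)$ be nondecreasing. By \cite{myerson}, revenue is at most $\E\sum_i\varphi_i(v_i)q_i$, and any monotone rule attains this bound with payments $p_i(v)=vx_i(v)-\int_{l_i}^v x_i$. Maximizing at each profile gives
$$ q_i = \frac{e^{\varphi_i(v_i)/\tau}}{1+\sum_{j \geq 1} e^{\varphi_j(v_j)/\tau}}. $$
This rule is monotone and sharing. So the construction in Theorem \ref{sharing} gives a plain auction with an equilibrium that is optimal among all mechanisms. It has $z=1$ and
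$$ f_i\Big(v-\frac{1}{x_i(v)}\int_{l_i}^v x_i(u)\,du\Big) = e^{\varphi_i(v)/\tau}. $$
The optimal weight is therefore exponential in the virtual value of the type that submits the bid. Its revenue is within $\tau\ln(n+1)$ of the maximum.

Next, let two bidders have independent values uniform on $[2.5,3.5]$. Consider the outcome in which values below $3$ receive $1/3$ at unit price $1$, and values above $3$ receive $2/3$ at unit price $2$. It is produced by $z=0$ and admissible bids $1$ and $2$, with weights $1$ and $5$. This winners-pay auction has two other symmetric equilibria. Everyone may bid $1$, since $(v-1)/2 \geq 5(v-2)/6$ for $v \leq 3.5$. Everyone may bid $2$, since $(v-2)/2 \geq (v-1)/6$ for $v \geq 2.5$. So Theorem \ref{allpay} does not hold for winners-pay. The all-pay auction that charges $1/3$ and $4/3$ for the same weights has only the intended symmetric equilibrium.

Finally, independence cannot be dropped from Theorem \ref{universal}. Let two bidders have the same value $v$, uniform on $[1,2]$. A mechanism can ask both for $v$, split the item between them for free if the reports agree and are below $1.5$, and keep it otherwise. Truthful reporting is an equilibrium. In a winners-pay tiered auction with this outcome, low values must bid zero, and that bid's priority must be at least the auctioneer's. High values receive nothing, so their bids must have lower priority than the auctioneer's. A bidder with a high value would then gain by bidding zero.

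\section{Discussion}

For independent, atomless private values and polymatroid constraints, we have shown that tiered quasi-proportional auctions produce every outcome, each through a unique allocation rule. For a single item with at least two possible winners, plain auctions produce exactly the outcomes that are compatible with sharing. So an auctioneer who cares about expected allocations and payments, and who can select the equilibrium, loses nothing by using the ratio form. By Theorem \ref{entropy}, an auctioneer of a single item who also values entropy strictly prefers it to every other implementation.

The weights depend on the value distributions, so these results give no prior-free guarantee of the kind studied in \cite{mmn,nguyen}. The iteration behind (\ref{rate}) uses only each type's shortfall from its target, which suggests fitting weights from repeated auctions. Doing so while bidders adjust their bids is an open problem.

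A second problem is to characterize the outcomes that can be made the only equilibrium outcome of a winners-pay auction. Theorem \ref{concave} gives a sufficient condition on the weights, but we do not know a useful condition on the outcome itself. A third is to find an exact normal form for constraints such as matchings and knapsacks, where greedy orders no longer generate the vertices of the feasible set.

\begin{thebibliography}{99}

\bibitem{alaei} S. Alaei, H. Fu, N. Haghpanah, J. Hartline, and A. Malekian. Bayesian optimal auctions via multi- to single-agent reduction. arXiv:1203.5099, 2012.

\bibitem{andreyanov} P. Andreyanov, I. Krasikov, and A. Suzdaltsev. Reduced forms: feasibility, extremality, optimality. arXiv:2602.17812, 2026.

\bibitem{azrieli} Y. Azrieli and J. Rehbeck. Marginal stochastic choice. Working paper, 2022.

\bibitem{bax} E. Bax, J. Li, and Z. Wen. Exponential weight functions for quasi-proportional auctions. arXiv:1509.01314, 2015.

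\bibitem{border} K. Border. Implementation of reduced form auctions: a geometric approach. \emph{Econometrica}, 59, 1991.

\bibitem{cai} Y. Cai, C. Daskalakis, and S. M. Weinberg. A constructive approach to reduced-form auctions with applications to multi-item mechanism design. arXiv:1112.4572, 2011.

\bibitem{chawla} S. Chawla and J. Hartline. Auctions with unique equilibria. In \emph{ACM EC}, 2013.

\bibitem{che} Y.-K. Che, J. Kim, and K. Mierendorff. Generalized reduced-form auctions: a network-flow approach. \emph{Econometrica}, 81, 2013.

\bibitem{csiszar} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3, 1975.

\bibitem{edmonds} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.

\bibitem{ewerhart} C. Ewerhart and F. Quartieri. Unique equilibrium in contests with incomplete information. \emph{Economic Theory}, 70, 2020.

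\bibitem{fujishige} S. Fujishige. \emph{Submodular Functions and Optimization}. Elsevier, second edition, 2005.

\bibitem{gershkov} A. Gershkov, J. Goeree, A. Kushnir, B. Moldovanu, and X. Shi. On the equivalence of Bayesian and dominant strategy implementation. \emph{Econometrica}, 81, 2013.

\bibitem{goel} S. Goel and W. Hann-Caruthers. Luce contracts. arXiv:2402.15890, 2024.

\bibitem{kleiner} A. Kleiner, B. Moldovanu, and P. Strack. Extreme points and majorization: economic applications. \emph{Econometrica}, 89, 2021.

\bibitem{manelli} A. Manelli and D. Vincent. Bayesian and dominant-strategy implementation in the independent private-values model. \emph{Econometrica}, 78, 2010.

\bibitem{mmn} V. Mirrokni, S. Muthukrishnan, and U. Nadav. Quasi-proportional mechanisms: prior-free revenue maximization. In \emph{LATIN}, 2010.

\bibitem{myerson} R. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6, 1981.

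\bibitem{nguyen} T. Nguyen and M. Vojnovi\'c. Prior-free auctions without reserve prices. Technical Report MSR-TR-2010-91, Microsoft Research, 2010.

\bibitem{norets} A. Norets and S. Takahashi. On the surjectivity of the mapping between utilities and choice probabilities. \emph{Quantitative Economics}, 4, 2013.

\bibitem{rosen} J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33, 1965.

\bibitem{skaperdas} S. Skaperdas. Contest success functions. \emph{Economic Theory}, 7, 1996.

\bibitem{tullock} G. Tullock. Efficient rent seeking. In \emph{Toward a Theory of the Rent-Seeking Society}, 1980.

\bibitem{wen} Z. Wen, E. Bax, and J. Li. Revenue-maximizing mechanism design for quasi-proportional auctions. arXiv:1504.08333, 2015.

\bibitem{zermelo} E. Zermelo. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift}, 29, 1929.

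\end{thebibliography}

\end{document}
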